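\documentclass[10pt]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label={\upshape(\alph*)},ref=\alph*}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ba}{{\boldsymbol{a}}}
\newcommand{\bb}{{\boldsymbol{b}}}
\newcommand{\lock}{\mathsf{L}_\ba}
\newcommand{\comp}{\mathsf{c}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ergsup}{erg\,sup}

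\begin{document}

\title[Aperiodic optimization on Hilbert bricks]{Aperiodic optimization on Hilbert bricks and the exact range of the Bochi--Zhang theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bochi and Zhang showed that a very regular function on the binary full shift almost surely acquires a periodic maximizing measure when its Haar coefficients are perturbed at random, with any admissible amplitudes. Among moduli of continuity $(a_n)$ with $\sum_{k\ge n}a_k=O(a_n)$, we prove that their theorem holds if and only if $\liminf a_n^{1/n}=0$. For H\"older moduli it fails: a single aperiodic measure can be maximizing for every outcome of the perturbation. The transition is governed by a universal constant $\kappa_*$, which we describe combinatorially and locate between $4$ and $9$. As an application, let $0<\alpha<\beta\le1$ and consider the doubling map. If $\beta/\alpha<\kappa_*$, every $\alpha$-H\"older function can be given a periodic maximizing measure by an arbitrarily small $\beta$-H\"older perturbation. If $\beta/\alpha>\kappa_*$, this is false.
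\end{abstract}

\maketitle

\section{Introduction}

\subsection{How smooth can the perturbations be?}

An invariant probability measure of a dynamical system is \emph{maximizing} for a function $f$ if it gives $f$ the largest possible integral. For chaotic systems and regular functions, the maximizing measure is expected to sit typically on a periodic orbit. This was conjectured in a probabilistic form by Hunt and Ott \cite{HO} and in a topological form by Yuan and Hunt \cite{YH}. For expanding maps and Lipschitz or H\"older functions, the topological form is a theorem of Contreras \cite{C}. It was preceded by the work of Quas and Siefken \cite{QS} on \emph{super-continuous} functions on the shift, whose modulus of continuity $(a_n)$ satisfies $a_{n+1}/a_n\to0$.

Bochi and Zhang \cite{BZ} approached the probabilistic form through prevalence \cite{HSY}. Their main theorem is quite concrete. Take any function on the binary shift with modulus $(a_n)$, and add independent uniform random variables to its Haar coefficients. The amplitudes at level $n$ are $o(a_n)$, and may be smaller than $a_n$ by any exponential factor. Then the new function almost surely has a stable periodic maximizing measure. The set of possible perturbations is called a \emph{Hilbert brick}, so we refer to this as the \emph{brick theorem}. It was proved under the hypothesis $a_{n+1}/a_n=O(2^{-2^{n+2}})$, and \cite[\S6]{BZ} asks whether this hypothesis can be relaxed.

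Ding, Li and Zhang \cite{DLZ} reached $a_{n+1}/a_n=O(\theta^n)$ with $\theta<1/4$, for the amplitudes $a_n/n$. Recently Hao, Koval and Li \cite{HKL} proved that periodic optimization is prevalent among H\"older functions on subshifts of finite type, using a random perturbation built for that purpose. For smooth functions over analytic expanding circle maps, see Gao, Shen and Zhang \cite{GSZ}.

One might now expect the brick theorem itself to extend to H\"older functions. We show that it does not, and we find the exact class of moduli for which it holds. The obstruction is that an aperiodic maximizing measure can survive \emph{all} small perturbations that are sufficiently smoother than the function. We also show that the perturbation must be much smoother for this to happen: in the H\"older scale, its exponent must be at least four times larger.

Robust aperiodic maximizing measures are known for some beta-shifts, by Huang, Jenkinson, Xu and Zhang \cite{HJXZ}, and for some polynomially decaying moduli, by Jiang, Li and Sun \cite{JLS}. They do not exist in the H\"older spaces of the full shift \cite{YH}. In our examples both the dynamics and the function are of the classical kind, and only the perturbations are restricted.

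\subsection{Statement of the results}

We use the notation of \cite{BZ}. Let $\sigma$ be the shift on $\Omega=\{0,1\}^\N$, where $0\in\N$. All measures on $\Omega$ are $\sigma$-invariant Borel probabilities, $\langle f,\mu\rangle$ denotes the integral, and $\ergsup f\coloneqq\max_\mu\langle f,\mu\rangle$.

Let $\ba=(a_n)$ decrease strictly to $0$. Put $d_\ba(x,y)\coloneqq a_m$ if $x$ and $y$ first differ at position $m$. Let $C^\ba(\Omega)$ be the Banach space of $d_\ba$-Lipschitz functions, with norm $\|\cdot\|_\infty+\Lip_\ba(\cdot)$. A function belongs to the \emph{locking set} $\lock$ if one periodic measure is the unique maximizing measure throughout a neighborhood of that function in $C^\ba(\Omega)$.

The \emph{Haar function} of a finite word $\omega$ is $h_\omega\coloneqq\frac12(\chi_{[\omega0]}-\chi_{[\omega1]})$, where brackets denote cylinders. A \emph{gauge} is a family $\bb=(b_\omega)$ of positive numbers. We write $\bar b_n$ and $\underline b_n$ for its maximum and minimum over words of length $n$. Its \emph{Hilbert brick} is
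$$
\cH_\bb\coloneqq\Big\{\sum_\omega c_\omega h_\omega \;;\; |c_\omega|\le b_\omega\Big\},
$$
and $\P_\bb$ is the probability under which the $c_\omega$ are independent and uniform on $[-b_\omega,b_\omega]$. The gauge is \emph{admissible} for $\ba$ if
$$
\bar b_n=o(a_n)\qquad\text{and}\qquad\log(a_n/\underline b_n)=O(n).
$$

We work with moduli satisfying
\begin{equation}\label{e.tail}
\sum_{k\ge n}a_k=O(a_n).
\end{equation}
Then $\cH_\bb$ is a compact subset of $C^\ba(\Omega)$ whenever $\bar b_n=o(a_n)$, by \cite[Proposition~2.2]{BZ}. Without \eqref{e.tail} the brick theorem cannot even be stated, since some admissible bricks are not contained in $C^\ba(\Omega)$.\footnote{If \eqref{e.tail} fails, choose $0<n_1<n_2<\cdots$ with $\sum_{n_j\le k<n_{j+1}}a_k\ge j^2a_{n_j}$, and let $b_\omega=a_{|\omega|}/j$ for $n_j\le|\omega|<n_{j+1}$. The series $\sum b_\omega h_\omega$, if it converges, oscillates by at least $ja_{n_j}$ on cylinders of level $n_j$.}

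Given $\ba$, we say that a gauge with $\bar b_n=o(a_n)$ is:
\begin{itemize}
\item \emph{transverse} if, for every $f_0\in C^\ba(\Omega)$, we have $f_0+g\in\lock$ for $\P_\bb$-almost every $g$;
\item \emph{trapped} if there exist $f_0\in C^\ba(\Omega)$ and a nonatomic measure which is the unique maximizing measure of $f_0+g$ for \emph{every} $g\in\cH_\bb$.
\end{itemize}
The conclusion of the brick theorem \cite[Theorem~2]{BZ} is that all admissible gauges are transverse. Here is its exact range.

\begin{theorem}\label{t.range}
Let $\ba$ satisfy \eqref{e.tail}.
\begin{enumerate}
\item If $\liminf a_n^{1/n}=0$, then every admissible gauge is transverse.
\item If $\liminf a_n^{1/n}>0$, then the gauge $b_\omega=a_{10|\omega|}$ is admissible and trapped.
\end{enumerate}
\end{theorem}

So the brick theorem holds in all the spaces of super-continuous functions of \cite{QS}, and in no H\"older space. The next result describes the dependence on the gauge.

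\begin{theorem}\label{t.critical}
There is a constant $\kappa_*\in[4,9]$ such that the following holds for every $\ba$ satisfying \eqref{e.tail} and every gauge with $\bar b_n=o(a_n)$.
\begin{enumerate}
\item If $a_{\lceil\kappa n\rceil}=O(\underline b_n)$ for some $1<\kappa<\kappa_*$, then $\bb$ is transverse.
\item If $\bar b_n=O(a_{\lceil\kappa n\rceil})$ for some $\kappa>\kappa_*$, then $\bb$ is trapped.
\end{enumerate}
\end{theorem}

Part (a) implies that $\lock$ is prevalent whenever \eqref{e.tail} holds. For geometric sequences this consequence is due to \cite{HKL}.

The same constant answers a question that involves neither probability nor Haar series.

\begin{theorem}\label{t.circle}
Consider the map $x\mapsto2x$ on $\R/\Z$, and let $0<\alpha<\beta\le1$.
\begin{enumerate}
\item If $\beta/\alpha<\kappa_*$, then for every $\alpha$-H\"older function $f$ there are functions $g$ of arbitrarily small $\beta$-H\"older norm such that $f+g$ has a periodic maximizing measure.
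\item If $\beta/\alpha>\kappa_*$, then there exist an $\alpha$-H\"older function $f$ and a nonatomic measure which is the unique maximizing measure of $f+g$ for all $g$ of sufficiently small $\beta$-H\"older norm.
\end{enumerate}
\end{theorem}

For instance, Lipschitz perturbations always suffice if $\alpha>1/4$, and do not always suffice if $\alpha<1/9$. The theorem of Contreras corresponds to $\beta=\alpha$.

\subsection{The critical constant}

Let $X\subset\Omega$ be a subshift. Let $X_N$ be the subshift of finite type formed by the sequences all of whose subwords of length $N$ occur in $X$. For $n\ge1$, define the \emph{forcing function} of $X$ by
$$
\rho(n)\coloneqq\min\big\{N\ge n\;;\;\text{all measures on $X_N$ agree on cylinders of level $n$}\big\},
$$
where $\min\varnothing=\infty$. Thus the list of allowed words of length $\rho(n)$ dictates the exact frequencies of the words of length $n$. The function $\rho$ is nondecreasing. The constant in Theorems \ref{t.critical} and~\ref{t.circle} is
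\begin{equation}\label{e.kappa}
\kappa_*\coloneqq\inf\Big\{\limsup_{n\to\infty}\frac{\rho(n)}n\;;\;X\text{ is an infinite minimal subshift of }\Omega\Big\}.
\end{equation}
We have not determined its exact value. The bounds come from the following result.

\begin{theorem}\label{t.forcing}
\leavevmode
\begin{enumerate}
\item The subshift of the substitution $0\mapsto001$, $1\mapsto010$ is infinite and minimal, and satisfies $\rho(n)\le9n$ for all $n\ge1$.
\item Every infinite minimal subshift with $\rho(n)=O(n)$ has $O(n)$ words of length $n$, and satisfies
$$
\liminf_{n\to\infty}\frac{\rho(n)}n>1\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{\rho(n)}n\ge4.
$$
\end{enumerate}
\end{theorem}

\subsection{Ideas of the proofs and organization of the paper}

Consider the function $-d_\ba(\cdot,X)$. A perturbation of level $n$ can only favor orbits that contain a forbidden word of length $\rho(n)$, and each such word costs at least $a_{\rho(n)}$. So perturbations much smaller than $a_{\rho(n)}$ have no effect. Conversely, a random perturbation much larger than $a_N$ is unlikely to produce a near-tie between measures with different frequencies. This forces $\rho(n)\le N$ for the support of the maximizing measure. Both directions thus reduce to Theorem~\ref{t.forcing}.

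Section~\ref{s.example} treats the example. Section~\ref{s.lower} proves the lower bounds, by comparing block entropies with the denominators of word frequencies. The two directions above are carried out in Sections \ref{s.stable} and~\ref{s.random}, and combined in Section~\ref{s.proofs}. Section~\ref{s.questions} lists open problems.

Several ingredients have earlier sources. Finiteness of $\rho$ is closely related to the \emph{exact regularity} of Barge, Bruin, Jones and Sadun \cite{BBJS}. Stability of aperiodic maximizing measures is derived from coboundaries in \cite{HJXZ} and from flows on Rauzy graphs in \cite{JLS}. For the role of bounded fluctuations in the stability of lattice ground states, see \cite{GM}. Section~\ref{s.random} uses the Ma\~n\'e lemma, the closing lemma of Bressaud and Quas \cite{BQ}, and a quantitative form of the convexity argument behind prevalent uniqueness \cite{M}, which is akin to the isolation lemma of \cite{MVV}. Two ideas of that section already appear in \cite{HKL}. One is to prove zero entropy first and then work in countably many subshifts of small entropy. The other is that competing orbits should have equal word frequencies.

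\section{Rauzy graphs and an example}\label{s.example}

\subsection{Notation}\label{ss.notation}

Let $\cS_n$ be the space of functions that are constant on cylinders of level $n$. It is spanned by $1$ and the $h_\omega$ with $|\omega|<n$. Let $\var_n(f)$ be the largest oscillation of $f$ on such a cylinder. By \cite[\S2]{BZ}, every continuous $g$ is the sum of a constant and a uniformly convergent series $\sum_{n\ge0}g_n$, where
\begin{equation}\label{e.haar}
g_n=\sum_{|\omega|=n}c_\omega(g)h_\omega\in\cS_{n+1},\qquad 2\|g_n\|_\infty=\max_{|\omega|=n}|c_\omega(g)|\le\var_n(g).
\end{equation}

Under \eqref{e.tail}, the ratio of two consecutive tails of $\sum a_k$ is bounded away from $1$. Hence there are $K\ge1$ and $\theta\in(0,1)$ such that
\begin{equation}\label{e.decay}
a_{n+k}\le K\theta^ka_n\qquad\text{for all }n,k\ge0.
\end{equation}

A \emph{subshift} is a nonempty closed set $X\subset\Omega$ with $\sigma(X)=X$. Words occurring in $X$ are called \emph{legal}. We let $p(N)$ be the number of legal words of length $N$, and $B_N$ the union of their cylinders. The \emph{Rauzy graph} $G_N(X)$ has the legal words of length $N-1$ as nodes and those of length $N$ as arcs, each arc going from its prefix to its suffix. It is strongly connected if $X$ is minimal.

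A closed walk of length $\ell$ in $G_N(X)$ defines a periodic measure on $X_N$ whose values are multiples of $1/\ell$. A \emph{cycle} is a closed walk without repeated nodes, so its length is at most $p(N)$. Every measure on $X_N$ agrees on $\cS_N$ with a convex combination of the measures of cycles \cite[Proposition~3.2]{BZ}.

\subsection{Proof of Theorem~\ref{t.forcing}(a)}

Let $\tau(0)=001$ and $\tau(1)=010$. For a one-sided or two-sided sequence $z$, the sequence $y=\tau(z)$ is given by
\begin{equation}\label{e.tau}
y_{3i}=0,\qquad y_{3i+1}=z_i,\qquad y_{3i+2}=1-z_i.
\end{equation}
Let $X$ be the orbit closure of the fixed point $\xi=\tau(\xi)=001001010\cdots$. It is minimal because $\tau$ is primitive. The words $00$ and $10$ are legal, and $\tau^k(0)$ and $\tau^k(1)$ end in different letters. So $\tau^k(0)$ has two legal left extensions for every $k$, and $X$ is infinite.

Put
$$
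n_k\coloneqq\frac{3^k+1}2,\qquad N_k\coloneqq\frac{3^{k+1}+3}2.
$$
Then $n_1=2$, $n_{k+1}=3n_k-1$, $N_1=6$ and $N_{k+1}=3N_k-3$.

\begin{lemma}\label{l.desub}
Let $k\ge1$. A two-sided sequence whose subwords of length $N_k$ are all legal is a shift of $\tau^k(z)$, for some two-sided sequence $z$.
\end{lemma}

\begin{proof}
Call the number of zeros between two consecutive ones a \emph{gap}. In $\tau(z)$, the pairs $00$, $01$, $10$, $11$ of $z$ produce the gaps $2$, $1$, $3$, $2$, respectively. Hence $\xi$ contains neither $11$ nor $0000$. Using $\xi=\tau(\xi)$ again, we see that in $\xi$ a gap $1$ is always followed by a gap $3$, and a gap $3$ is always preceded by a gap $1$. So the words
$$
11,\quad0000,\quad10101,\quad101001,\quad001000
$$
are illegal. A two-sided sequence avoiding them obeys the same rules on gaps. Cut it after each $1$ that is not followed by a gap $3$. The pieces are $001=\tau(0)$ and $010001=\tau(10)$, which proves the case $k=1$.

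For the induction step we need two remarks. First, by \eqref{e.tau}, the word $101$ can occur in an image of $\tau$ only at positions congruent to $2$ modulo $3$. Second, every legal word of length at least $14$ contains $101$. Indeed, it contains the triples $(1-\xi_{i-1},0,\xi_i)$ for four consecutive values of $i$. For one of these we have $\xi_i=1$, and hence $\xi_{i-1}=0$.

Now suppose that the subwords of $y$ of length $N_{k+1}$ are legal. After a shift, $y=\tau(z)$. Let $m=N_k$ and consider a subword $z_j\cdots z_{j+m-1}$ of $z$. By \eqref{e.tau}, it can be read off from
$$
v\coloneqq y_{3j+2}\cdots y_{3(j+m-1)+1}.
$$
This word has length $3m-3=N_{k+1}\ge15$, so it occurs in $\xi=\tau(\xi)$. By the two remarks, it occurs there at a position congruent to $2$ modulo $3$. Therefore $z_j\cdots z_{j+m-1}$ occurs in $\xi$, and the induction hypothesis applies to $z$.
\end{proof}

\begin{lemma}\label{l.freq}
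Let $k\ge1$. The frequencies of the words of length $n_k$ in $\tau^k(z)$ are the same for all periodic sequences $z$.
\end{lemma}

\begin{proof}
In $\tau(z)$ the letter $1$ has frequency $1/3$, and $11$ does not occur. So $00$, $01$ and $10$ each have frequency $1/3$, which is the case $k=1$. By \eqref{e.tau}, the subwords of $\tau(z)$ of length $3m-1$ starting at positions $3i$, $3i+1$ and $3i+2$ are determined by $z_i\cdots z_{i+m-1}$. So the frequencies at length $m$ in $z$ determine those at length $3m-1$ in $\tau(z)$. The lemma follows by induction.
\end{proof}

If $\tau^k(z)$ is periodic then so is $z$. The two lemmas therefore show that all cycles of $G_{N_k}(X)$ agree on $\cS_{n_k}$, that is, $\rho(n_k)\le N_k$. Thus $\rho(1)\le6$, and for $n_{k-1}<n\le n_k$ we get $\rho(n)\le N_k=9n_{k-1}-3\le9n$. \qed

\section{Lower bounds for the forcing function}\label{s.lower}

In this section we prove Theorem~\ref{t.forcing}(b). Fix an infinite minimal subshift $X$ and an integer $C\ge2$ such that $\rho(n)\le Cn$ for all $n\ge1$. Then $X$ carries a unique measure $\mu$, which is positive on every legal cylinder. Since $X$ is infinite, $p$ is strictly increasing \cite{MH}. In particular $p(n)>n$.

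\subsection{Periods and denominators}

Let $D(n)$ be the greatest common divisor of the lengths of the closed walks in $G_n(X)$. By strong connectivity, each node has a \emph{phase} in $\Z/D(n)\Z$, which increases by $1$ along every arc. Grouping the points of $X$ by the phase of their first $n-1$ letters gives a partition $\cP_n$ of $X$ into $D(n)$ sets. The shift permutes these sets cyclically, so each has measure $1/D(n)$.

If $N\ge\rho(n)$ and $\ell$ is the length of a closed walk in $G_N(X)$, then $\ell\mu([\omega])\in\Z$ for all words $\omega$ of length $n$. So the numbers $\mu([\omega])$ with $|\omega|=n$ are rational. Let $Q(n)$ be their least common denominator. We have
\begin{equation}\label{e.divide}
D(n)\mid D(n+1),\qquad Q(n)\mid Q(n+1),\qquad Q(n)\mid D(N)\ \text{ if }N\ge\rho(n).
\end{equation}
Every legal cylinder of level at most $n$ has measure at least $1/Q(n)$. Hence
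\begin{equation}\label{e.chain}
D(n)\le p(n-1)<p(n)\le Q(n).
\end{equation}

\begin{lemma}\label{l.walks}
If $N\ge\rho(n)$, then $p(D(n))\le Q(N)^2/D(N)$.
\end{lemma}

\begin{proof}
Let $\ell=D(n)$. We claim that two walks of length $\ell$ in $G_N(X)$ with the same initial node and the same final node are equal. Complete them to closed walks using the same return path. The resulting measures agree on $\cS_n$. So the prefixes of length $n$ of the arcs form the same multiset for the two walks.

These prefixes are consecutive arcs of $G_n(X)$. Their initial nodes take each phase in $\Z/\ell\Z$ exactly once, starting from the same phase in both walks. Hence the $i$-th prefixes coincide for every $i$. A walk is determined by the first letters of its arcs together with its final node, so the claim follows.

A legal word of length $N-1+\ell$ is therefore determined by a pair of nodes of $G_N(X)$ whose phases differ by $\ell$. There are at most $Q(N)$ nodes, and at most $Q(N)/D(N)$ of any given phase. Since $p(\ell)\le p(N-1+\ell)$, the lemma follows.
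\end{proof}

\begin{proposition}\label{p.linear}
We have $Q(n)=O(n)$, and hence $p(n)=O(n)$.
\end{proposition}

\begin{proof}
Put $d_k\coloneqq D(C^k)$, $e_k\coloneqq d_k/C^k$ and $\lambda_k\coloneqq d_{k+1}/d_k$. By \eqref{e.divide} and \eqref{e.chain}, we have $d_k<Q(C^k)\le d_{k+1}$, and $\lambda_k$ is an integer at least $2$. It suffices to show that $(e_k)$ is bounded.

If $e_k\ge C^4$, then Lemma~\ref{l.walks} with $n=C^k$ and $N=C^{k+1}$ gives
$$
d_{k+4}\le p(C^{k+4})\le p(d_k)\le d_{k+2}^2/d_{k+1}.
$$
This says that $\lambda_{k+2}\lambda_{k+3}\le\lambda_{k+1}$. Thus
\begin{equation}\label{e.halve}
e_k\ge C^4\quad\Longrightarrow\quad\lambda_{k+1}\ge2\lambda_{k+2}.
\end{equation}
Choose an integer $s$ with $2^s\ge C^2$, and suppose that $e_k\ge C^{4+s}$ for some $k$. Since $e_{j+1}\ge e_j/C$ for all $j$, we can apply \eqref{e.halve} at the indices $k,\dots,k+s$. This yields $\lambda_{k+1}\ge2^s\ge C^2$, and so $e_{k+2}\ge e_k\ge C^{4+s}$. Repeating the argument, we find that $e_j\ge C^4$ for all $j\ge k$. By \eqref{e.halve}, the positive integers $\lambda_j$ then decrease strictly forever, which is impossible.
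\end{proof}

\subsection{An entropy inequality}

Let $H(n)\coloneqq-\sum_{|\omega|=n}\mu([\omega])\log\mu([\omega])$. Its increments $\Delta(n)\coloneqq H(n)-H(n-1)$ are nonnegative and nonincreasing. Put
$$
F(N)\coloneqq H(N)-N\Delta(N).
$$

\begin{lemma}\label{l.entropy}
We have $F(N)\ge\log D(N)$ for all $N\ge1$. Consequently,
\begin{equation}\label{e.sandwich}
H(n)\le\log Q(n)\le F(N)\qquad\text{whenever }N\ge\rho(n).
\end{equation}
\end{lemma}

\begin{proof}
Regard the coordinates $x_i$ as random variables on $(X,\mu)$, and write $\mathsf H(\cdot\mid\cdot)$ for conditional entropy. The partition $\cP_N$ is determined by $x_0,\dots,x_{N-2}$. By the chain rule,
$$
H(N)=\log D(N)+\sum_{i=0}^{N-1}\mathsf H(x_i\mid\cP_N,x_0,\dots,x_{i-1}).
$$
Since $\sigma^{-1}\cP_N=\cP_N$, the $i$-th term of the sum equals
$$
\mathsf H(x_{N-1}\mid\cP_N,x_{N-1-i},\dots,x_{N-2})\ \ge\ \mathsf H(x_{N-1}\mid x_0,\dots,x_{N-2})=\Delta(N).
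$$
This proves the first assertion. The second follows from $H(n)\le\log p(n)$, \eqref{e.divide} and \eqref{e.chain}.
\end{proof}

\subsection{The lower limit}

For $n\ge C$ we have $D(n)\ge Q(\lfloor n/C\rfloor)\ge n/C$. Moreover,
$$
\log D(n)+n\Delta(n)\le H(n)\le\log Q(n)\le\log n+O(1).
$$
It follows that $H(n)=\log n+O(1)$ and $n\Delta(n)=O(1)$. For a sufficiently large fixed integer $M$, we also get $1\le H(Mn)-H(n)\le Mn\Delta(n)$. So there is $c>0$ such that
$$
c\le n\Delta(n)\le1/c\qquad\text{for all }n\ge1.
$$
Let $N=\rho(n)$. By \eqref{e.sandwich},
$$
c\le N\Delta(N)\le H(N)-H(n)\le(N-n)\Delta(n)\le\frac{N-n}{cn}.
$$
Therefore $\rho(n)\ge(1+c^2)n$ for all $n$.

\subsection{The upper limit}

Suppose that $\limsup\rho(n)/n<4$. Fix $1<\kappa<\kappa'<4$ such that $\rho(n)\le\kappa n$ for all large $n$, and fix $\epsilon>0$ with $(1+\epsilon)\kappa<\kappa'$.

We work at a scale where $Q(n)/n$ is nearly as small as possible. By \eqref{e.chain} and Proposition~\ref{p.linear}, the number $\liminf Q(n)/n$ is positive and finite. So there are arbitrarily large integers $t$ such that
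\begin{equation}\label{e.scale}
\frac{Q(n)}n>\frac{Q(t)}{(1+\epsilon)t}\qquad\text{for all }n\ge t/4.
\end{equation}
Fix a large such $t$. List the distinct values of $Q$ in increasing order as $(q_j)$, indexed so that $q_0=Q(t)$. The values $q_{-1}$ and $q_{-2}$ exist because $t$ is large. Each ratio $q_{j+1}/q_j$ is an integer at least $2$. Put $r_j\coloneqq\max(q_j/q_0,1/4)$, so that $r_{-2}=1/4$. We claim that
\begin{equation}\label{e.steps}
j\ge-2\ \text{ and }\ N\ge\kappa'tr_j\quad\Longrightarrow\quad F(N)\ge\log q_{j+1}.
\end{equation}
Indeed, let $n=\lfloor N/\kappa\rfloor$. Since $t$ is large, we have $\rho(n)\le N$ and $n\ge(1+\epsilon)tr_j$. By \eqref{e.scale}, $Q(n)>q_0r_j\ge q_j$, and so $Q(n)\ge q_{j+1}$. Now \eqref{e.steps} follows from \eqref{e.sandwich}.

Since $\kappa'tr_{-2}<t$, we deduce that for every real $s>t$,
\begin{equation}\label{e.minorant}
F(\lceil s\rceil)\ge\log q_{-1}+\sum_{j\ge-1}\chi_{[\kappa'tr_j,\infty)}(s)\,\log\frac{q_{j+1}}{q_j}.
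\end{equation}
On the other hand,
$$
\frac{H(N-1)}{N-1}-\frac{H(N)}N=\frac{F(N)}{N(N-1)}\qquad\text{and}\qquad\frac{H(N)}N\to0.
$$
Summing over $N>t$, we obtain
$$
\log q_0\ge H(t)=\int_t^\infty F(\lceil s\rceil)\,\frac{t\,\mathrm ds}{s^2}.
$$
The probability $t\,\mathrm ds/s^2$ on $(t,\infty)$ gives mass $\min(1,1/(\kappa'r_j))$ to the $j$-th half-line in \eqref{e.minorant}. For $j\ge0$ this mass is $1/(\kappa'r_j)$. For $j=-1$ it is $\min(1,\lambda/\kappa')$, where $\lambda\coloneqq q_0/q_{-1}$. Substituting and rearranging gives
\begin{equation}\label{e.final}
\max(\kappa'-\lambda,0)\,\log\lambda\ \ge\ \sum_{j\ge0}\frac1{r_j}\log\frac{r_{j+1}}{r_j}.
\end{equation}

Every integer $m\ge2$ satisfies $\log m\ge(1-1/m)\log4$. So the right-hand side of \eqref{e.final} is at least
$$
\log4\cdot\sum_{j\ge0}\Big(\frac1{r_j}-\frac1{r_{j+1}}\Big)=\log4.
$$
The left-hand side is less than $2\log2$ if $\lambda=2$, less than $\log3$ if $\lambda=3$, and zero if $\lambda\ge4$. This contradiction completes the proof of Theorem~\ref{t.forcing}. \qed

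\section{A criterion for stability}\label{s.stable}

The following estimate will be applied both to infinite subshifts and to periodic orbits.

\begin{lemma}\label{l.coboundary}
Let $\mu$ be a measure on a minimal subshift $X$, and let $N\ge\rho(n)$ be an integer. Then, for every $\phi\in\cS_n$ and every measure $\nu$ on $\Omega$,
$$
|\langle\phi,\nu-\mu\rangle|\le4p(N)\,\|\phi\|_\infty\,\nu(B_N^\comp).
$$
\end{lemma}

\begin{proof}
View $\psi\coloneqq\phi-\langle\phi,\mu\rangle$ as a function on the arcs of $G_N(X)$. By the definition of $\rho$, it sums to zero along every closed walk. Fix a base node, and let $u(v)$ be the sum of $\psi$ along a walk from the base node to the node $v$. By strong connectivity, this is well defined and $|u|\le2(p(N)-1)\|\phi\|_\infty$.

Extend $u$ by zero to the illegal words, so that $u\in\cS_{N-1}$. The function $\psi-u\circ\sigma+u$ vanishes on $B_N$ and is bounded by $4p(N)\|\phi\|_\infty$. Its integral with respect to $\nu$ is $\langle\phi,\nu-\mu\rangle$.
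\end{proof}

\begin{proposition}[Stability criterion]\label{p.stable}
Let $\ba$ satisfy \eqref{e.tail}. Let $X$ be an infinite minimal subshift with $\limsup\rho(n)/n<\kappa<\infty$, and let $\mu$ be its measure. There is $M>0$ such that $\mu$ is the unique maximizing measure of $g-Md_\ba(\cdot,X)$ for every continuous $g$ satisfying
$$
|c_\omega(g)|\le a_{\lceil\kappa|\omega|\rceil}\qquad\text{for all }\omega.
$$
\end{proposition}

\begin{proof}
Write $d\coloneqq d_\ba(\cdot,X)$. Outside $B_N$ we have $d\ge a_N$, so $\nu(B_N^\comp)\le\langle d,\nu\rangle/a_N$ for every measure $\nu$. Applying Lemma~\ref{l.coboundary} to each term $g_n$ of \eqref{e.haar}, we obtain
$$
|\langle g,\nu-\mu\rangle|\le M_0\langle d,\nu\rangle,\qquad\text{where}\quad M_0\coloneqq2\sum_{n\ge0}p(\rho(n+1))\,\frac{a_{\lceil\kappa n\rceil}}{a_{\rho(n+1)}}.
$$
The quotients decay exponentially by \eqref{e.decay}, and $p(\rho(n+1))=O(n)$ by Proposition~\ref{p.linear}. So $M_0<\infty$. For $M\coloneqq M_0+1$ we get
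$$
\langle g-Md,\nu-\mu\rangle\le-\langle d,\nu\rangle.
$$
The right-hand side is negative unless $\nu$ is supported on $X$, in which case $\nu=\mu$.
\end{proof}

\begin{remark}
Let $X$ be the subshift of Theorem~\ref{t.forcing}(a), and let $\ba$ decay arbitrarily fast. By Lemma~\ref{l.coboundary}, for each $n$ the aperiodic maximizing measure of $-d_\ba(\cdot,X)$ survives all sufficiently small perturbations in $\cS_n$. After rescaling, this shows that the brick theorem becomes false if the brick is truncated at any finite level, even for the moduli considered in \cite{BZ}.
\end{remark}

For periodic orbits, the same lemma lets us pass from maximization to locking.

\begin{lemma}\label{l.lock}
Let $\ba$ satisfy \eqref{e.tail}, let $\bar b_n=o(a_n)$, and let $f_0\in C^\ba(\Omega)$. For $\P_\bb$-almost every $g$, if $f_0+g$ has a periodic maximizing measure then $f_0+g\in\lock$.
\end{lemma}

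\begin{proof}
There are countably many periodic measures, so we may fix one, say $\mu$. Let $X$ be its support and $P$ its period. Choose $N\ge1$ so that the points of $X$ lie in distinct cylinders of level $N-1$. Then $G_N(X)$ is a single cycle, so $X_N=X$ and $\rho(n)\le\max(n,N)$. For the same reason $B_{N+s}=\bigcap_{j=0}^s\sigma^{-j}B_N$, as in \cite[Lemma~4.3]{BZ}. Hence $\nu(B_{N+s}^\comp)\le(s+1)\nu(B_N^\comp)$ for every measure $\nu$.

By Lemma~\ref{l.coboundary} and \eqref{e.haar}, every $\phi\in C^\ba(\Omega)$ satisfies
$$
|\langle\phi,\nu-\mu\rangle|\le2P\Big(\sum_{n\ge0}(n+1)a_n\Big)\Lip_\ba(\phi)\,\nu(B_N^\comp).
$$
Moreover, $\nu(B_N^\comp)>0$ unless $\nu=\mu$. Consequently, if $\mu$ is maximizing for $f\in C^\ba(\Omega)$, then $f+t\chi_{B_N}\in\lock$ for all $t>0$.

Since $B_N\ne\Omega$, the function $\chi_{B_N}$ is a constant plus a nonzero combination $v$ of the $h_\omega$ with $|\omega|<N$. Consider the closed set of those $g\in\cH_\bb$ for which $\mu$ is maximizing for $f_0+g$ but $f_0+g\notin\lock$. It meets each line parallel to $v$ in at most one point. Fixing the coefficients with $|\omega|\ge N$ and applying Fubini's theorem, we see that it has measure zero.
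\end{proof}

\section{Random perturbations force frequencies}\label{s.random}

\subsection{Statement of the converse}

Throughout this section $\ba$ satisfies \eqref{e.tail}, the gauge satisfies $\bar b_n=o(a_n)$, and $f_0\in C^\ba(\Omega)$ is fixed.

\begin{proposition}\label{p.random}
Suppose that there are $c>0$ and integers $m(n)$, with $n\le m(n)=O(n)$, such that
\begin{equation}\label{e.m}
b_\omega\ge c\,a_{m(n)}\qquad\text{whenever }|\omega|<n.
\end{equation}
Then, for $\P_\bb$-almost every $g$, the function $f_0+g$ has a unique maximizing measure. Its support is minimal and satisfies $\rho(n)\le m(n)+o(n)$.
\end{proposition}

\subsection{Almost maximizing measures}

Call a measure $\nu$ \emph{$\epsilon$-maximizing} for $f$ if $\langle f,\nu\rangle\ge\ergsup f-\epsilon$. Write $S_kf\coloneqq\sum_{i<k}f\circ\sigma^i$. The next two lemmas are known, and we include their short proofs. The first is a form of the Ma\~n\'e lemma (see \cite{B}), and the second is due to Bressaud and Quas \cite{BQ}.

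\begin{lemma}\label{l.mane}
Let $X$ be the support of a maximizing measure of $f\in C^\ba(\Omega)$, and put $V_N\coloneqq\sum_{k\ge N}\var_k(f)$. For $N\ge1$, every measure on $X_N$ is $2V_N$-maximizing. Moreover, $|S_k(f-\ergsup f)|\le V_1$ on $X$ for all $k$.
\end{lemma}

\begin{proof}
Assume that $\ergsup f=0$. Comparison with periodic points gives $S_kf\le V_1$ on $\Omega$. So
$$
u(x)\coloneqq\sup_\omega S_{|\omega|}f(\omega x),
$$
where $\omega$ runs over all finite words, takes values in $[0,V_1]$. It satisfies $\var_N(u)\le V_{N+1}$ and $r\coloneqq u\circ\sigma-u-f\ge0$. The continuous function $r$ has zero integral for the maximizing measure, so it vanishes on $X$. This gives the bound on $S_kf$. Since $\var_N(r)\le2V_N$, we also have $r\le2V_N$ on $X_N$, which gives the first assertion.
\end{proof}

\begin{lemma}\label{l.closing}
For every subshift $X$, the subshift $X_N$ contains a periodic orbit of period $e^{o(N)}$.
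\end{lemma}

\begin{proof}
Suppose that $X_N$ has no periodic orbit of period at most $kN$. Cut each legal word of length $kN$ into $k$ blocks of length $N$. These blocks are distinct, since a repetition would give such an orbit.

Furthermore, the set of blocks determines the word. Otherwise there would be blocks $v$ and $w$ such that $w$ immediately follows $v$ in one word and precedes $v$ in another. Repeating the segment $w\cdots v$ of the second word would again give such an orbit.

If $h$ is the topological entropy of $X$, it follows that
$$
e^{hkN}\le p(kN)\le\binom{p(N)}k\le\Big(\frac{e\,p(N)}k\Big)^k.
$$
Thus $k\le e\,p(N)e^{-hN}=e^{o(N)}$.
\end{proof}

Let $E(\omega,\epsilon,\eta)$ be the closed set of those $g\in\cH_\bb$ for which $f_0+g$ has two $\epsilon$-maximizing measures $\nu$, $\nu'$ with $\langle h_\omega,\nu-\nu'\rangle\ge\eta$.

\begin{lemma}\label{l.isolation}
For all $\epsilon,\eta>0$, we have $\P_\bb(E(\omega,\epsilon,\eta))\le4\epsilon/(\eta^2b_\omega)$.
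\end{lemma}

\begin{proof}
Fix all the coefficients of $g$ except $t=c_\omega$. Then $\Phi(t)\coloneqq\ergsup(f_0+g)$ is a convex function on $\R$ with slopes in $[-\frac12,\frac12]$. Let $s\coloneqq4\epsilon/\eta$ and
$$
J(t)\coloneqq\Phi(t+s)+\Phi(t-s)-2\Phi(t)\ge0.
$$
The second derivative of $\Phi$ has total mass at most $1$, so $\int_\R J\le s^2$. If $g\in E(\omega,\epsilon,\eta)$, we bound $\Phi(t+s)$ from below using $\nu$, and $\Phi(t-s)$ using $\nu'$. This gives $J(t)\ge s\eta-2\epsilon=2\epsilon$. So these values of $t$ form a set of length at most $s^2/(2\epsilon)=8\epsilon/\eta^2$. Dividing by $2b_\omega$ proves the lemma.
\end{proof}

We will combine this with an arithmetic remark. If $\nu$ and $\nu'$ are periodic measures with periods $P$ and $P'$, then
\begin{equation}\label{e.integer}
|\langle h_\omega,\nu-\nu'\rangle|<\frac1{2PP'}\quad\Longrightarrow\quad\langle h_\omega,\nu-\nu'\rangle=0.
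\end{equation}

\subsection{Proof of Proposition~\ref{p.random}}

Letting $\epsilon\to0$ in Lemma~\ref{l.isolation}, we see that $f_0+g$ almost surely has a unique maximizing measure $\mu$. Let $X$ be its support. The set $f_0+\cH_\bb$ is bounded in $C^\ba(\Omega)$. So Lemma~\ref{l.mane} and \eqref{e.tail} provide a constant $A>0$, independent of $g$, such that all measures on $X_N$ are $Aa_N$-maximizing. In particular, $\mu$ is the only measure on $X$. As it has full support there, $X$ is minimal.

By Lemma~\ref{l.isolation}, \eqref{e.m} and \eqref{e.decay},
\begin{equation}\label{e.prob}
\P_\bb\big(E(\omega,Aa_N,\eta)\big)\le\frac{4AK}c\cdot\frac{\theta^{N-m(n)}}{\eta^2}\qquad\text{if }|\omega|<n\text{ and }N\ge m(n).
\end{equation}
We use this estimate twice.

\medskip\noindent\emph{Step 1: almost surely, $X$ has zero entropy.}
Choose $\delta>0$ so small that $2^\delta\le\theta^{-1/8}$ and $m(\lfloor\delta N\rfloor)\le N/2$ for large $N$. By \eqref{e.prob}, the union of the sets $E(\omega,Aa_N,\theta^{N/8})$ over all words with $|\omega|<\lfloor\delta N\rfloor$ has probability
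$$
O\big(\theta^{-N/8}\,\theta^{N/2}\,\theta^{-N/4}\big)=O(\theta^{N/8}).
$$
By the Borel--Cantelli lemma, almost every $g$ lies outside this union for all large $N$. Fix such a $g$.

Let $\nu_N$ be a periodic measure on $X_N$ of period $P_N=e^{o(N)}$, as given by Lemma~\ref{l.closing}. Both $\nu_N$ and $\nu_{N+1}$ are $Aa_N$-maximizing. By \eqref{e.integer}, they agree on $\cS_{\lfloor\delta N\rfloor}$ when $N$ is large. Hence $\nu_N$ agrees on this space with $\nu_M$ for all $M\ge N$. Every accumulation point of $(\nu_M)$ is supported on $X$, so $\nu_M\to\mu$. Therefore $\nu_N$ agrees with $\mu$ on $\cS_{\lfloor\delta N\rfloor}$. It follows that $p(\lfloor\delta N\rfloor)\le P_N=e^{o(N)}$, as required.

\medskip\noindent\emph{Step 2: the bound on $\rho$.}
Let $\gamma>0$ be rational, and let $Y\subset\Omega$ be a subshift of finite type with entropy less than $\frac\gamma4\log\frac1\theta$. Then $Y$ has $O(\theta^{-\gamma n/4})$ words of length less than $n$. Put $N\coloneqq m(n)+\lceil\gamma n\rceil$. By \eqref{e.prob}, the union of the sets $E(\omega,Aa_N,\theta^{\gamma n/4})$ over these words has probability $O(\theta^{\gamma n/4})$. There are countably many pairs $(\gamma,Y)$. So, for almost every $g$ and every such pair, $g$ lies outside the union for all large $n$.

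Fix such a $g$ for which $X$ has zero entropy, and fix $\gamma$. The entropy of $X_k$ is at most $k^{-1}\log p(k)$, so we may take $Y=X_k$ with $k$ large. The cycles of $G_N(X)$ have length at most $p(N)=e^{o(n)}$, and their measures are $Aa_N$-maximizing. For large $n$, \eqref{e.integer} shows that they all give the same integral to $h_\omega$, for each legal word $\omega$ with $|\omega|<n$. For illegal words of such lengths the integrals are zero. So all cycles of $G_N(X)$ agree on $\cS_n$, which means that $\rho(n)\le m(n)+\lceil\gamma n\rceil$. Since $\gamma$ is arbitrary, the proposition follows. \qed

\section{Proofs of the main theorems}\label{s.proofs}

Define $\kappa_*$ by \eqref{e.kappa}. Theorem~\ref{t.forcing} shows that $4\le\kappa_*\le9$.

\begin{proof}[Proof of Theorem~\ref{t.critical}]
(a) Fix $f_0$ and apply Proposition~\ref{p.random} with $m(n)=\lceil\kappa n\rceil$. Almost surely, the support of the maximizing measure is minimal and satisfies $\limsup\rho(n)/n\le\kappa<\kappa_*$. So it is finite, and Lemma~\ref{l.lock} gives $f_0+g\in\lock$ almost surely.

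(b) Choose an infinite minimal subshift $X$ with $\limsup\rho(n)/n<\kappa$. Its measure is nonatomic. By Proposition~\ref{p.stable} and scaling, we can take for $f_0$ a large multiple of $-d_\ba(\cdot,X)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.range}]
(a) By admissibility, there are $c,L>0$ such that $b_\omega\ge ce^{-Ln}a_n$ whenever $|\omega|<n$. Let $m(n)$ be the least $m\ge n$ with $a_m\le e^{-Ln}a_n$. Then \eqref{e.m} holds, and $m(n)=O(n)$ by \eqref{e.decay}.

We claim that $\liminf m(n)/n=1$. Otherwise there are $\epsilon>0$ and an integer $t_0\ge1$ such that $m(n)>\lceil(1+\epsilon)n\rceil$ for all $n\ge t_0$. Put $t_{j+1}\coloneqq\lceil(1+\epsilon)t_j\rceil$. Then $a_{t_{j+1}}>e^{-Lt_j}a_{t_j}$, and so
$$
a_{t_j}\ge e^{-L(t_0+\dots+t_{j-1})}a_{t_0}\ge e^{-Lt_j/\epsilon}a_{t_0}.
$$
Since $\ba$ is decreasing and $t_{j+1}/t_j$ is bounded, this implies $\liminf a_n^{1/n}>0$, contrary to the hypothesis.

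Now fix $f_0$. By Proposition~\ref{p.random}, the support of the maximizing measure of $f_0+g$ is almost surely a minimal subshift with $\rho(n)=O(n)$ and $\liminf\rho(n)/n=1$. By Theorem~\ref{t.forcing}(b), it is finite. Lemma~\ref{l.lock} completes the proof.

(b) By \eqref{e.decay} we have $a_{10n}=o(a_n)$, and by hypothesis $\log(a_n/a_{10n})=O(n)$. So the gauge is admissible. It is trapped by Theorem~\ref{t.critical}(b), since $10>\kappa_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.circle}]
Let $a_n=2^{-\alpha n}$, and let $\pi\colon\Omega\to\R/\Z$ be given by binary expansion. This is a factor map, so every invariant measure of the doubling map lifts to $\Omega$. Let $Y^{(k)}$ be the set of sequences containing neither $0^k$ nor $1^k$. If $x\in\Omega$ and $y\in Y^{(k)}$ first differ at position $m$, then
\begin{equation}\label{e.coding}
2^{-m-k-1}\le\dist(\pi x,\pi y)\le2^{-m}.
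\end{equation}
For the lower bound, note that $\pi y$ is at distance at least $2^{-m-k-1}$ from the ends of the dyadic arc $\pi([y_0\cdots y_m])$, while $\pi x$ is not in the interior of that arc.

(a) We may assume that the Dirac measure at $0$ is not maximizing for $f$. Put $s\coloneqq(\ergsup f-f(0))/3>0$. Let $\mathcal U$ be the ball of radius $s$ around $f\circ\pi$ in $C^\ba(\Omega)$, and let $V$ bound $\sum_{j\ge1}\var_j(\phi)$ for all $\phi\in\mathcal U$. If $\phi\in\mathcal U$ and $x$ starts with $0^k$ or $1^k$, then
$$
S_k(\phi-\ergsup\phi)(x)\le V-ks.
$$
Fix $k>2V/s$. By Lemma~\ref{l.mane}, all maximizing measures of all functions in $\mathcal U$ are supported on $Y^{(k)}$.

Choose $\kappa$ with $\beta/\alpha<\kappa<\kappa_*$, and let $b_\omega=t\,a_{\lceil\kappa|\omega|\rceil}$ with $t>0$ small. By Theorem~\ref{t.critical}(a), there is $\psi\in\cH_\bb$ with $f\circ\pi+\psi\in\lock$. We have $\|\psi\|_\infty=O(t)$ and $\var_n(\psi)=O(t2^{-\beta n})$. By \eqref{e.coding}, the restriction of $\psi$ to $Y^{(k)}$ descends to a function on $\pi(Y^{(k)})$ of $\beta$-H\"older norm $O(t)$. McShane's extension theorem gives a function $g$ on the circle, of $\beta$-H\"older norm $O(t)$, such that $g\circ\pi=\psi$ on $Y^{(k)}$.

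For small $t$, both $f\circ\pi+\psi$ and $(f+g)\circ\pi$ belong to $\mathcal U$. They agree on $Y^{(k)}$, so they have the same maximizing measures. Hence $f+g$ has a periodic maximizing measure.

(b) Let $\kappa=\beta/\alpha$. Choose an infinite minimal subshift $X$ with $\limsup\rho(n)/n<\kappa$, and let $\mu$ be its measure. Since $X$ contains no fixed point, $X\subset Y^{(k)}$ for some $k$. The function $f\coloneqq-\dist(\cdot,\pi X)^\alpha$ is $\alpha$-H\"older. By \eqref{e.coding},
$$
f\circ\pi\le-2^{-\alpha(k+1)}d_\ba(\cdot,X),
$$
with equality on $X$. If $g$ has $\beta$-H\"older norm at most $t$, then $|c_\omega(g\circ\pi)|\le2t\,a_{\lceil\kappa|\omega|\rceil}$ by \eqref{e.haar}. For small $t$, Proposition~\ref{p.stable} shows that $\mu$ is the unique maximizing measure of $g\circ\pi-2^{-\alpha(k+1)}d_\ba(\cdot,X)$, and hence of $(f+g)\circ\pi$. So $\pi_*\mu$ is the unique maximizing measure of $f+g$. It is nonatomic because $\pi$ is injective on $X$.
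\end{proof}

\section{Questions for further study}\label{s.questions}

The main problem left open is the value of $\kappa_*$. We know of no subshift that improves on Theorem~\ref{t.forcing}(a), so we ask whether $\kappa_*=9$. Once the denominators are known to grow linearly, our lower bound uses only that $Q(n)$ divides the lengths of the closed walks in $G_{\rho(n)}(X)$. Equality of all the frequencies is a stronger condition, and exploiting it may give a better bound. Theorems \ref{t.critical} and~\ref{t.circle} also say nothing at the critical value itself.

Theorem~\ref{t.circle} stops at Lipschitz perturbations, because the symbolic coding does not see higher smoothness. It would be interesting to know for which $\alpha$ an $\alpha$-H\"older function on the circle can have an aperiodic maximizing measure that survives all small $C^\infty$ perturbations. By Theorem~\ref{t.circle}(b), this happens for every $\alpha<1/9$.

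\end{document}
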